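# Fully Sequential Selection with Refitted Control Variates: Convexity Characterizes Asymptotic Validity for All Nondegenerate Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully sequential selection procedure can refit its control variates as data arrive and apply the newest fit to every observation collected so far. Tsai, Luo, Jiang and Yeh (2023) found this scheme effective in experiments and left its validity open, even in the limit as the indifference-zone parameter goes to zero. We settle the question in that limit for compact Lipschitz families of controls and outputs with positive residual variance. Refitting is valid whenever the fitted control converges to a deterministic limit. Our main theorem assumes global minimization of the sample variance and a finite fourth moment for the envelope of the family. It states that refitting is valid for all such outputs if and only if the family is a convex set of random variables. Every nonconvex family fails on some pair of systems, at every nominal level above one half. Failure requires two or more optimal controls for the same system, and it can occur even when that system's estimator is exactly normal and unbiased. For smooth one-parameter families, the limiting probability of correct selection can be arbitrarily close to zero. Refitting over mixtures of controls restores validity and strictly lowers the variance whenever the optimal control is not unique.

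**Keywords:** ranking and selection; nonlinear control variates; sample average approximation; triangular test; convexity; simulation

## 1 Introduction

Ranking and selection (R&S) asks which of finitely many simulated systems has the largest mean. In the indifference-zone (IZ) formulation of Bechhofer (1954), the probability of correct selection (PCS) must be at least $1-\alpha$ whenever the best mean leads by at least $\delta$. Fully sequential procedures meet this requirement by comparing cumulative differences with a triangular boundary calibrated for Brownian motion (Fabian, 1974; Kim and Nelson, 2001). For nonnormal outputs and updated variances, the calibration is justified by letting $\delta\to0$ (Kim and Nelson, 2006).

Control variates (CVs) reduce the sampling cost, but their parameters must be estimated. Tsai and Nelson (2010) estimate linear coefficients in a preliminary stage and then freeze them. Kim and Henderson (2007) fit nonlinear controls by variance minimization and apply each fit to fresh observations. Tsai et al. (2023) bring that idea into R&S. Their procedure $\mathcal{AFS}$ updates the parameter repeatedly and applies each update only to later observations. They establish asymptotic validity when the parameter converges.

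Tsai et al. also test a procedure $\mathcal{AFS}+$, which applies the newest fit to *all* observations. This amounts to recomputing the usual CV estimator whenever the data are inspected. It needed fewer observations than $\mathcal{AFS}$ in their linear experiments, and it met the nominal PCS. They could not prove it valid, and used it only as a heuristic benchmark.

We determine when $\mathcal{AFS}+$ is asymptotically valid. The family of controls is compact and Lipschitz in its parameter, and residual variances are positive.

1. It is valid if the fitted control converges to a deterministic limit (Theorem 1). This covers linear CVs and the convergent nonlinear setting of Tsai et al.
2. Under global variance minimization and a fourth-moment condition, it is valid for all outputs **if and only if the family is convex** (Theorem 2). A convex family of this kind is a constrained linear CV, possibly reparameterized. Every other family fails on some two-system problem, for each $\alpha\in(0,1/2)$.
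3. Refitting over mixtures of the controls is valid without convexity, and its limiting variance is never larger (Theorem 3).

The main work is the necessity statement. A nonconvex family admits an output with several optimal controls. The fitted control then keeps moving among them, and each move revises the entire cumulative sum. The resulting process can have the marginal distributions of Brownian motion and still be less correlated across time. We prove a perturbation inequality showing that this loss of correlation strictly increases the error of the triangular test.

Several ingredients have precedents. Ties in nonconvex sets go back to the theory of Chebyshev sets (Asplund, 1969), and Lee et al. (1998) used them to obtain slow rates in least-squares learning. Shapiro (1991) found the limit of a sample average approximation (SAA) with several minimizers. Leeb and Pötscher (2005) describe nonnormal estimators after model selection. These are fixed-sample results, and Section 4.2 shows that fixed-sample distributions cannot decide our question.

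In the CV literature, Nelson (1990) and Portier and Segers (2019) prove central limit theorems for linear refitting. Belomestny et al. (2022) bound the excess variance of a fitted nonlinear control. Ma et al. (2026) obtain finite-sample selection guarantees with a linear control, and Cho and Kallus (2026) study asymptotically valid selection with covariates. To our knowledge, neither the characterization nor the perturbation inequality has appeared before.

Section 2 gives the model. Section 3 states the procedures and theorems, Section 4 gives two examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

Replication $j$ of system $i\in\{1,\dots,k\}$ produces $Y_{ij}=\theta_i+U_{ij}$ and a control vector $C_{ij}$ with law $P$. The pairs $(U_{ij},C_{ij})$ are i.i.d. in $j$ and independent across systems. Each $U_{ij}$ has mean zero and finite variance. Only the means $\theta_i$ depend on $\delta$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$.

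### 2.1 Families of Controls

A control is a function $f(\cdot,\beta)$ with $\beta\in\mathbf B\subset\mathbb R^p$.

**Assumption 1.** The set $\mathbf B$ is compact, and $\mathrm E f(C,\beta)=0$ for all $\beta\in\mathbf B$. There is a function $H$ with $\mathrm E H(C)^2<\infty$ such that, for all $c,\beta,\beta'$,
$$
|f(c,\beta)|\le H(c),\qquad |f(c,\beta)-f(c,\beta')|\le H(c)|\beta-\beta'|.
$$

**Assumption 2.** $\mathrm E H(C)^4<\infty$.

Assumption 1 follows from Assumptions 1–3 of Tsai et al. (2023). Assumption 2 is used only to prove necessity.

The *family* is the compact set $\mathcal F=\{f(\cdot,\beta):\beta\in\mathbf B\}\subset L^2(P)$. Convexity always refers to $\mathcal F$, so it does not depend on the parameterization. Let $\mathcal K$ be the set of finite convex combinations of members of $\mathcal F$. These also have mean zero.

### 2.2 Optimal Controls and Ties

For a control $f$, let $\bar\theta_i(r,f)$ and $S_i^2(r,f)$ be the sample mean and sample variance of $Y_{ij}-f(C_{ij})$, $j\le r$. Define
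$$
v_i(f)=\mathrm E\big(U_{i1}-f(C_{i1})\big)^2,\qquad \xi_i^2=\min_{f\in\mathcal F}v_i(f),\qquad M_i=\{f\in\mathcal F:v_i(f)=\xi_i^2\}.
$$
System $i$ is *nondegenerate* if $\xi_i^2>0$. It has a *tie* if $M_i$ has more than one element. Two parameters that represent the same random variable do not form a tie.

## 3 The Procedures

As in Tsai et al. (2023), the first-stage size satisfies $n_0\to\infty$ and $\delta n_0\to0$ as $\delta\to0$. A procedure is *asymptotically valid* for given systems if
$$
\liminf_{\delta\to0}\mathrm{PCS}\ge1-\alpha
$$
whenever the best mean exceeds all others by at least $\delta$.

### 3.1 The Generic Procedure with Refitted Control Variates

**Procedure 1 ($\mathcal{AFS}+$).**

**Step 0. Setup:** Choose $\alpha\in(0,1/2)$, $\delta>0$ and $n_0\ge2$. Put $a=-\log[2\alpha/(k-1)]$.

**Step 1. Initialization:** Simulate each system $n_0$ times and set $r=n_0$.

**Step 2. Refitting:** For each survivor $i$, choose a control $\hat f_{ir}$ from its data. Using all $r$ observations, compute $\bar\theta_i=\bar\theta_i(r,\hat f_{ir})$ and $S_i^2=S_i^2(r,\hat f_{ir})$.

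**Step 3. Elimination:** Remove every survivor $i$ for which some survivor $h$ satisfies
$$
r(\bar\theta_i-\bar\theta_h)<\min\Big\{0,\;-\frac a\delta(S_i^2+S_h^2)+\frac{r\delta}2\Big\}. \tag{1}
$$

**Step 4. Stopping Rule:** If one system remains, select it. Otherwise simulate each survivor once more, increase $r$ by one, and return to Step 2.

Let $N$ be the final value of $r$. Let $T$ be the first time that a standard Brownian motion with drift 1 leaves the region $|z|\le a-t/2$.

**Theorem 1.** *Suppose that Assumption 1 holds. Suppose that, with probability tending to one, all the controls $\hat f_{ir}$ lie in $\mathcal K$. Suppose also that there are deterministic $f_i^*\in L^2(P)$ with $v_i(f_i^*)>0$ and*
$$
\sup_{r\ge n_0}\|\hat f_{ir}-f_i^*\|\to0\quad\text{in probability}. \tag{2}
$$
*Then $\mathcal{AFS}+$ is asymptotically valid. If $k=2$ and $\theta_1-\theta_2=\delta$, then $\delta^2N\Rightarrow[v_1(f_1^*)+v_2(f_2^*)]\,T$.*

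Condition (2) holds whenever the fitted parameter converges almost surely to a constant, whether or not that constant is globally optimal. For ordinary linear CVs with a nonsingular control covariance matrix, take $\mathbf B$ to be a ball around the optimal coefficient.

### 3.2 Refitting by Variance Minimization

We now remove the assumption that the fit converges. Fix an updating frequency $L\ge1$. Let $r'$ be the sample size at the update in force at time $r$. It may be any deterministic integer with $\max\{n_0,r-L\}\le r'\le r$.

**Algorithm 1 (Global SAA).** Let $\hat f_{ir}$ be any measurable choice of a minimizer of $S_i^2(r',f)$ over $f\in\mathcal F$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and that $\mathcal{AFS}+$ uses Algorithm 1. Fix any $\alpha\in(0,1/2)$. The following are equivalent.*

*(i) $\mathcal F$ is convex.*

*(ii) $\mathcal{AFS}+$ is asymptotically valid for every $k\ge2$ and all nondegenerate systems.*

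*(iii) $\mathcal{AFS}+$ is asymptotically valid for every pair of nondegenerate systems.*

*If $\mathcal F$ is not convex, there are two nondegenerate systems and a constant $c>0$ with the following property. For every sufficiently small $\delta$, one of the two configurations $\theta_1-\theta_2=\pm\delta$ has $\mathrm{PCS}\le1-\alpha-c$. Each of the two outputs is a function of its control vector plus independent normal noise.*

**Corollary 1.** *In the setting of Theorem 2, if the affine hull of $\mathcal F$ has dimension greater than $p$, then $\mathcal{AFS}+$ fails for some pair of nondegenerate systems.*

Indeed, a Lipschitz image of $\mathbf B$ has Hausdorff dimension at most $p$, so it cannot contain a simplex of dimension $p+1$.

The corollary applies to $\beta_1(C^{\beta_2}-\mathrm EC^{\beta_2})$ when $C$ is uniform on $[1,2]$ and $\mathbf B$ has nonempty interior. By contrast, the family $\beta_1C+\beta_2C^3$ in the experiments of Tsai et al. is convex whenever $\mathbf B$ is.

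### 3.3 Refitting over Mixtures

A nonconvex family can be repaired without splitting the sample or changing the boundary.

**Algorithm 2 (Mixture SAA).** Fix tolerances $\epsilon_n\downarrow0$. Choose $\hat f_{ir}\in\mathcal K$ with
$$
S_i^2(r',\hat f_{ir})\le\inf_{f\in\mathcal K}S_i^2(r',f)+\epsilon_{r'}.
$$

**Theorem 3.** *Suppose that Assumption 1 holds and that $\zeta_i^2=\inf_{f\in\mathcal K}v_i(f)>0$ for every $i$. Then $\mathcal{AFS}+$ with Algorithm 2 is asymptotically valid, and*
$$
\zeta_i^2\le\xi_i^2-\tfrac14\operatorname{diam}(M_i)^2.
$$
*If $k=2$ and $\theta_1-\theta_2=\delta$, then $\delta^2N\Rightarrow(\zeta_1^2+\zeta_2^2)T$.*

Algorithm 1 can fail only when some system has a tie. In every such case, mixing strictly lowers that system's residual variance.

## 4 Illustrative Examples

### 4.1 The Best System Can Be Lost with Probability Near One

The shortfall $c$ in Theorem 2 depends on the family and may be small. For some families it is almost total.

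**Proposition 1.** *Fix $k\ge2$, $\alpha\in(0,1/2)$ and $\eta>0$. There is a family with $\mathbf B=[0,1]$, infinitely differentiable in $\beta$ and satisfying Assumptions 1 and 2, and there are $k$ nondegenerate systems, with the following property. When $\theta_1-\delta=\theta_2=\dots=\theta_k$, $\mathcal{AFS}+$ with Algorithm 1 has $\limsup_{\delta\to0}\mathrm{PCS}\le\eta$.*

In this example, the best system has $m$ equally good controls with skewed residuals. The control with the smallest sample variance also gives the smallest estimated mean. Algorithm 2 restores validity and divides that system's residual variance by at least $m$.

### 4.2 Exact Normality Does Not Protect the Guarantee

Let $C$ and $\varepsilon$ be independent standard normal variables. Take $\mathcal F=\{C,-C\}$ and $Y=\theta+\sigma\varepsilon$. The fitted sign depends only on centered observations, which are independent of the sample means. The refitted estimator is therefore exactly $\mathrm N(\theta,(1+\sigma^2)/r)$ at every sample size. Its variance estimator is also consistent.

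Nevertheless, this is the tied system of Appendix C with $g=0$. For large $\sigma$ and a suitable competitor, $\mathcal{AFS}+$ is asymptotically invalid. The failure comes from the joint law of the estimates at different times.

## 5 Conclusions

Under the stated regularity conditions, convexity is exactly what makes globally refitted control variates asymptotically valid for all nondegenerate outputs. With a nonconvex family, one can keep the guarantee by making the fit converge or by refitting over mixtures.

The results have limits. They concern $\delta\to0$, and we report no numerical experiments. A nonconvex family remains valid for systems whose optimal controls are unique. Necessity for an arbitrary family is proved with two systems, since for larger $k$ the slack in the Bonferroni bound may absorb a small excess. Finally, we do not bound the cost of the optimization in Algorithms 1 and 2.

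# Appendix

## A Proofs of Theorems 1 and 3

We define every system's statistics for all $r\ge n_0$, whether or not it has been eliminated.

We use three standard facts (van der Vaart and Wellner, 1996). A class that is Lipschitz in a compact Euclidean parameter obeys the uniform strong law if its envelope and Lipschitz constant are integrable. It is Donsker if they are square integrable. The convex hull of a Donsker class is Donsker.

*Proof of Theorem 1.* Apply the uniform strong law to $f$, $Uf$ and $ff'$, with $f,f'\in\mathcal F$. By linearity in each function, it extends to $\mathcal K$. Hence, almost surely as $r\to\infty$,
$$
\sup_{f\in\mathcal K}|\bar\theta_i(r,f)-\theta_i|\to0,\qquad \sup_{f\in\mathcal K}|S_i^2(r,f)-v_i(f)|\to0. \tag{3}
$$
Thus the procedure terminates when its controls lie in $\mathcal K$. With (2), we also get $\sup_{r\ge n_0}|S_i^2-v_i(f_i^*)|\to0$ in probability.

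For $\eta>0$, put
$$
\Gamma_r(\eta)=\sup\Big\{\Big|\sum_{j\le r}(f-f_i^*)(C_{ij})\Big|:f\in\mathcal K,\ \|f-f_i^*\|<\eta\Big\}.
$$
This is a submartingale in $r$. Since $\mathcal K\cup\{f_i^*\}$ is Donsker, $\limsup_n n^{-1/2}\mathrm E\Gamma_n(\eta)\to0$ as $\eta\to0$. Doob's inequality and (2) give, for each fixed $t$,
$$
\max_{n_0\le r\le t/\delta^2}\delta\Big|\sum_{j\le r}(\hat f_{ir}-f_i^*)(C_{ij})\Big|\to0\quad\text{in probability}.
$$
By Donsker's theorem, $\delta r(\bar\theta_i-\theta_i)$, on the time scale $t=r\delta^2$, converges to a Brownian motion with variance $v_i(f_i^*)$.

Label the best system 1, fix $h\ne1$, and put $v=v_1(f_1^*)+v_h(f_h^*)$. Lower the process $\delta r(\bar\theta_1-\bar\theta_h)$ by replacing its gap $\theta_1-\theta_h$ with $\delta$. If $h$ eliminates 1, the lowered process first leaves the continuation region through its lower side.

The lowered process converges to $\sqrt v\,B(t)+t$, and the boundaries converge uniformly to $\pm(av-t/2)^+$. Brownian motion crosses a line immediately after hitting it, and almost surely misses the tip of the triangle. The exit time and exit side therefore converge. By scaling, the limiting exit time has the law of $vT$.

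When $v=1$, the likelihood ratio of drift 1 to drift 0 equals $e^{-a}$ everywhere on the lower boundary. By symmetry, the probability of a lower exit is $e^{-a}/2=\alpha/(k-1)$, which is Fabian's formula. Summing over $h$ completes the proof. ∎

*Proof of Theorem 3.* Up to a constant, $v_i(f)$ equals $\|\mathrm E[U_{i1}\mid C_{i1}]-f\|^2$. It therefore has a unique minimizer $f_i^*$ on the closed convex set $\overline{\mathcal K}$, and on that set
$$
\|f-f_i^*\|^2\le v_i(f)-v_i(f_i^*).
$$
By (3), Algorithm 2 makes the right side tend to zero uniformly in $r\ge n_0$. Thus Theorem 1 applies.

For $f,f'\in M_i$, the parallelogram identity gives $v_i((f+f')/2)=\xi_i^2-\|f-f'\|^2/4$. This proves the variance bound. ∎

The same argument shows that Algorithm 1 satisfies (2) when $M_i$ is a singleton, with compactness of $\mathcal F$ in place of convexity.

## B A Perturbation Inequality for the Triangular Test

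Fix $a>0$. Let $W$ be a standard Brownian motion and $\mathbb D$ the positive dyadic rationals. A *path* is a bounded function on $(0,2a+4]$. For $A\ge a$, put $b_A(t)=A-t/2$. For $A\in[a,a+1]$ and a path $x$, define
$$
\tau_A(x)=\inf\{t\in\mathbb D:|W_t+x(t)|>b_A(t)\},\qquad
J_A(x)=\mathrm E\exp\{-|W_{\tau_A(x)}|-\tau_A(x)/2\}.
$$
Then $\tau_A(x)\le2A$ and $J_A(0)=e^{-A}$. Write $\tau=\tau_a(0)$. Appendix C shows that $J_A$ bounds a sum of two error probabilities from below.

Below, $c_0$ and $C_0$ denote positive constants that may change from line to line. If $\|x\|_\infty\le a/4$, then for small $\eta$,
$$
\Pr\{\tau_A(x)\le\eta\}\le C_0e^{-c_0/\eta},\qquad
\Pr\{\tau_A(x)\ge2A-\eta\}\le C_0e^{-c_0/\eta}, \tag{4}
$$
where the second bound also requires $\|x\|_\infty\le\eta$. The first is the reflection bound. For the second, $W$ must remain in $[-2\eta,2\eta]$ during an interval of length $\eta$.

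Let $q(t,u)$ be the probability that a three-dimensional Bessel bridge from 0 to 0, of length $u$, stays below $b_a(t+\cdot)$. It is positive when $t+u<2a$ and zero otherwise. Put
$$
\kappa(u)=(2\pi u^3)^{-1/2}e^{-u/8},\qquad
\Lambda y(t)=\int_0^\infty\kappa(u)\,[y(t)-q(t,u)y(t+u)]\,du.
$$
Call a path $y$ *regular* if it is locally Lipschitz and $t|y'(t)|$ is essentially bounded. In this appendix, $\gamma\downarrow0$ and $A=A_\gamma\to a$, with $A\ge a$.

**Lemma 1 (Regular perturbations).** *Let $x$ be a continuous path and $y$ a regular path. Put $\tau'=\tau_A(\gamma x)$ and $s=\operatorname{sign}(W_{\tau'}+\gamma x(\tau'))$. Then*
$$
\gamma^{-1}\mathrm E[s\,y(\tau')]\to\mathrm E[x(\tau)\Lambda y(\tau)]. \tag{5}
$$
*Consequently,*
$$
\gamma^{-2}\big(e^AJ_A(\gamma y)-1\big)\to\mathrm E\big[y(\tau)\Lambda y(\tau)+\tfrac12y(\tau)^2\big], \tag{6}
$$
$$
\mathrm E\big[\tau\Lambda1(\tau)+\tfrac12\tau\big]=a. \tag{7}
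$$

*Proof.* Let $\bar A=A+\gamma(\|x\|_\infty+1)$. Let $\bar\tau$ be the first time that $|W|=b_{\bar A}$, and let $\bar s=\operatorname{sign}W_{\bar\tau}$. Then $\tau'\le\bar\tau$, and $\mathrm E[\bar s\,y(\bar\tau)]=0$ by symmetry.

By (4), the event $E_\gamma=\{\tau'\le2A-\sqrt\gamma\}$ has probability $1-o(\gamma^2)$. On this event, for small $\gamma$, we have $s=\operatorname{sign}W_{\tau'}$. The distance from $W_{\tau'}$ to the outer boundary is then
$$
d=b_{\bar A}(\tau')-|W_{\tau'}|=\gamma\big(\|x\|_\infty+1+s\,x(\tau')\big).
$$

After $\tau'$, the process $b_{\bar A}-sW$ is a Brownian motion started at $d$ with drift $-1/2$. Its hitting time of zero has density $d\,\kappa(u)e^{d/2-d^2/(2u)}$. Given that this time equals $u$, the process is a three-dimensional Bessel bridge from $d$ to 0.

Let $q_\gamma(u)$ be the probability that this bridge stays below $b_{\bar A}(\tau'+\cdot)$, which means that $W$ avoids zero. In that case $\bar\tau=\tau'+u$ and $\bar s=s$. If $W$ hits zero first, reflection shows that $\bar s\,y(\bar\tau)$ has conditional mean zero. Therefore, on $E_\gamma$, the expectation of $s\,y(\tau')-\bar s\,y(\bar\tau)$ given the past at $\tau'$ is
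$$
s\,d\int_0^\infty\kappa(u)e^{d/2-d^2/(2u)}\,[y(\tau')-q_\gamma(u)y(\tau'+u)]\,du. \tag{8}
$$

Write $b=b_{\bar A}(\tau')$, and note that $d\le b/4$ on $E_\gamma$. The Bessel bridge is at most $d$ plus the norm of a standard three-dimensional Brownian bridge. Chebyshev's inequality gives $1-q_\gamma(u)\le C_0u/b^2$ for $u\le b/2$. The same bound is trivial for $u>b/2$, because $b$ is bounded. Hence the bracket in (8) has absolute value at most
$$
C_0u\,(1/\tau'+1/b^2). \tag{9}
$$
Since $\int u\kappa(u)\,du<\infty$, (4) shows that the integrals in (8), restricted to $E_\gamma$, are uniformly integrable.

Almost surely, $\tau'\to\tau$ and $s\to s_0=\operatorname{sign}W_\tau$. For each $u$, we also have $q_\gamma(u)\to q(\tau,u)$ almost surely. Indeed, $q(\cdot,u)$ is monotone, convergence holds at its continuity points, and $\tau$ has no atoms. Dividing (8) by $\gamma$ and taking expectations gives the limit
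$$
\mathrm E\big[s_0\big(\|x\|_\infty+1+s_0x(\tau)\big)\Lambda y(\tau)\big].
$$
Given $\tau$, the sign $s_0$ is symmetric. This proves (5).

For (6), take $x=y$. On $E_\gamma$, we have $A-\tau'/2-|W_{\tau'}|=\gamma s\,y(\tau')$. Thus
$$
e^AJ_A(\gamma y)=1+\gamma\,\mathrm E[s\,y(\tau')]+\tfrac12\gamma^2\,\mathrm E\,y(\tau')^2+o(\gamma^2),
$$
and (5) applies.

For (7), take $x(t)=t$ and $y=1$. Girsanov's theorem gives $\gamma^{-1}\mathrm Es\to\mathrm E|W_\tau|=a-\mathrm E\tau/2$. Compare this with (5). ∎

Paths produced by refitting can jump infinitely often, so Lemma 1 does not apply to them directly. The next lemma shows that, to second order, averaging perturbations cannot increase their effect. Put $\Delta_A(x)=J_A(x)-e^{-A}$.

**Lemma 2 (Averaging).** *We have $\Delta_A(x)\ge0$ for every path $x$. Let $(x^z)$ be a jointly measurable, uniformly bounded collection of paths. Let $\pi$ be a probability measure and $\bar x=\int x^z\,\pi(dz)$. Then*
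$$
\int\Delta_A(\gamma x^z)\,\pi(dz)\ge(1-o(1))\,\Delta_A(\gamma\bar x)-o(\gamma^2).
$$

*Proof.* Let $\ell$ be the local time of $W$ at zero. By Tanaka's formula,
$$
e^{-|W_t|-t/2}+\int_0^te^{-u/2}\,d\ell_u
$$
is a martingale. Apply optional stopping and the bridge formula for local time (Revuz and Yor, 1999, Chapter VI). This gives
$$
J_A(x)=1-\int_0^{2A}w(t)p_t(x)\,dt,\qquad w(t)=\frac{e^{-t/2}}{\sqrt{2\pi t}}, \tag{10}
$$
where
$$
p_t(x)=\Pr\{|B^t_u+x(u)|\le b_A(u)\text{ for all }u\in\mathbb D,\ u<t\}
$$
and $B^t$ is a Brownian bridge from 0 to 0 on $[0,t]$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Applying this on finite subsets of $\mathbb D$ and passing to the limit shows that $p_t$ is log-concave. It is also even, so $p_t(x)\le p_t(0)$. This proves $\Delta_A\ge0$.

The function $\Psi_t(x)=\log[p_t(0)/p_t(x)]$ is nonnegative. It is a supremum of convex functions of finitely many coordinates, so Jensen's inequality applies to it.

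Let $K$ bound the paths $x^z$. Put $\eta=\gamma^{1/4}$ and suppose that $t\le2A-\eta$. Then $b_A\ge\eta/2$ on $[0,t]$. The function
$$
h(\lambda)=\Pr\{|B^t|\le\lambda b_A\text{ on }[0,t]\}
$$
is log-concave, and the Brownian small-ball estimate gives $h(1/2)\ge e^{-C_0/\eta^2}$. If $\|x\|_\infty\le K$, then $p_t(\gamma x)\ge h(1-2\gamma K/\eta)$. Concavity of $\log h$ between $1/2$ and 1 yields
$$
\Psi_t(\gamma x)\le4C_0K\gamma/\eta^3=:\chi,\qquad\chi\to0.
$$
For $0\le\psi\le\chi$, we have $(1-\chi)\psi\le1-e^{-\psi}\le\psi$. Jensen's inequality therefore gives
$$
\int[p_t(0)-p_t(\gamma x^z)]\,\pi(dz)\ge(1-\chi)\,p_t(0)\Psi_t(\gamma\bar x)\ge(1-\chi)[p_t(0)-p_t(\gamma\bar x)].
$$

Integrate this against $w$ over $t\le2A-\eta$. By the Markov property and (4), the omitted range contributes at most
$$
\int_{2A-\eta}^{2A}w(t)p_t(0)\,dt\le\Pr\{\tau_A(0)\ge2A-\eta\}=o(\gamma^2).\qquad∎
$$

For a measurable function $R$ on $[1,\infty)$ with $|R(z)|\le R(1)\sqrt z$, define
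$$
Q(R)=\mathrm E\Big[\frac{\tau R(1)}2+\tau\int_0^\infty\kappa(u)\big\{R(1)-q(\tau,u)R(1+u/\tau)\big\}\,du\Big].
$$
The expression in braces, multiplied by $\tau$, is at least $-R(1)u/2$. Hence $Q(R)$ is well defined in $(-\infty,\infty]$. By Fatou's lemma, $Q$ is lower semicontinuous under pointwise convergence of $R$. If $R(1)=1$, then (7) gives
$$
Q(R)=a+\mathrm E\Big[\tau\int_0^\infty\kappa(u)q(\tau,u)\{1-R(1+u/\tau)\}\,du\Big]. \tag{11}
$$

**Proposition 2 (Perturbation inequality).** *Let $X$ be a jointly measurable process, independent of $W$, with the following properties.*

*(a) For each $c>0$, the process $c^{-1/2}X(c\,\cdot)$ has the finite-dimensional distributions of $X$.*

*(b) At each fixed $t>0$, $X$ is almost surely continuous.*

*(c) On each bounded interval, $|X|$ is bounded by a square-integrable random variable.*

*Put $R(z)=\mathrm E[X(1)X(z)]$. Then*
$$
\liminf_{\gamma\to0}\gamma^{-2}\,\mathrm E\,\Delta_A(\gamma X)\ge e^{-a}Q(R).
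$$

*Proof.* For $\eta\in(0,1)$, define $X^z(t)=e^{-z/2}X(e^zt)$ and
$$
\bar X_\eta(t)=\frac1\eta\int_0^\eta X^z(t)\,dz=\frac{\sqrt t}\eta\int_t^{te^\eta}X(u)u^{-3/2}\,du.
$$
Almost every realization of $\bar X_\eta$ is regular. By (a),
$$
\mathrm E\,\Delta_A(\gamma X)=\mathrm E\,\frac1\eta\int_0^\eta\Delta_A(\gamma X^z)\,dz.
$$
Apply Lemma 2 and (6) to each realization. Since $\Delta_A\ge0$, Fatou's lemma gives
$$
\liminf_{\gamma\to0}\gamma^{-2}\,\mathrm E\,\Delta_A(\gamma X)\ge e^{-a}\,\mathrm E\big[\bar X_\eta(\tau)\Lambda\bar X_\eta(\tau)+\tfrac12\bar X_\eta(\tau)^2\big].
$$

Let $R_\eta(z)=\mathrm E[\bar X_\eta(1)\bar X_\eta(z)]$. By (a), $\mathrm E[\bar X_\eta(t)\bar X_\eta(t+u)]=tR_\eta(1+u/t)$. The bound (9) and property (c) justify Fubini's theorem, so the right side equals $e^{-a}Q(R_\eta)$.

By (b) and (c), $R_\eta\to R$ pointwise as $\eta\to0$. Lower semicontinuity of $Q$ finishes the proof. ∎

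## C Proof of Theorem 2

If $\mathcal F$ is convex, every $M_i$ is a singleton. Appendix A then shows that (i) implies (ii). Clearly (ii) implies (iii). It remains to construct the two systems when $\mathcal F$ is not convex.

The next lemma is the classical existence of a point with several nearest neighbors. We include a proof because we need an envelope for that point.

**Lemma 3 (Existence of a tie).** *If $\mathcal F$ is not convex, there is a mean-zero function $g$, bounded in absolute value by a multiple of $H$, that has at least two nearest points in $\mathcal F$.*

*Proof.* Since $\mathcal F$ is closed and not convex, it contains $f_1,f_2$ whose midpoint $x$ lies outside $\mathcal F$. Define the continuous convex function
$$
\varphi(g)=\max_{f\in\mathcal F}\{2\langle g,f\rangle-\|f\|^2\}.
$$
The maximizers form the set $M(g)$ of nearest points to $g$. Because $\mathcal F$ is compact, $\partial\varphi(g)=2\,\overline{\operatorname{conv}}\,M(g)$.

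For $\eta>0$, let $g_\eta$ minimize $\varphi(g)-2\langle g,x\rangle+\eta\|g\|^2$ over $L^2(P)$. We have $\varphi(0)\le0$ and
$$
\varphi(g)-2\langle g,x\rangle\ge-\tfrac12(\|f_1\|^2+\|f_2\|^2).
$$
Thus $\eta\|g_\eta\|^2$ is bounded, and $\eta g_\eta\to0$ as $\eta\to0$.

Optimality gives $x-\eta g_\eta\in\overline{\operatorname{conv}}\,M(g_\eta)$. For small $\eta$, this point lies outside $\mathcal F$, so $M(g_\eta)$ is not a singleton. The same inclusion shows that $g_\eta$ has mean zero and that $|g_\eta|\le2H/\eta$ almost surely. ∎

Fix any $g$ with the properties in Lemma 3. Let $M=M(g)$, and let $\rho>0$ be the distance from $g$ to $\mathcal F$. Fix $f_0\in\mathcal F$ and set
$$
U_{1j}=g(C_{1j})+\sigma\varepsilon_{1j},\qquad U_{2j}=f_0(C_{2j})+\sigma'\varepsilon_{2j}.
$$
Here $\sigma,\sigma'>0$, and the $\varepsilon_{ij}$ are independent standard normal variables, independent of the controls. Then $\xi_1^2=\sigma^2+\rho^2$ and $\xi_2^2=\sigma'^2$. Put
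$$
\omega^2=\sigma^2+\sigma'^2,\qquad\gamma=\rho/\omega,\qquad A=a(1+\gamma^2),\qquad n=\omega^2/\delta^2.
$$
We will choose $\sigma$ and then $\sigma'$. Neither depends on $\delta$.

**Step 1: A likelihood bound.** Under $\Pr_0$, let both means be zero. Under $\Pr_\pm$, let $\theta_1=\pm\delta\sigma^2/\omega^2$ and $\theta_2=\mp\delta\sigma'^2/\omega^2$, so that $\theta_1-\theta_2=\pm\delta$. Work under $\Pr_0$, and for $t=r/n$ put
$$
W^\delta(t)=\frac\delta{\omega^2}\sum_{j\le r}(\sigma\varepsilon_{1j}-\sigma'\varepsilon_{2j}).
$$
After $r$ rounds, the likelihood ratios of $\Pr_\pm$ to $\Pr_0$ are $\exp\{\pm W^\delta(t)-t/2\}$. Their minimum,
$$
\Phi_r=\exp\{-|W^\delta(t)|-t/2\},
$$
is a nonnegative supermartingale. Set $\Phi_\infty=0$. A change of measure at time $N$ gives
$$
\mathrm{err}(\delta):={\Pr}_+\{\text{select }2\}+{\Pr}_-\{\text{select }1\}\ge\mathrm E_0\Phi_N. \tag{12}
$$

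**Step 2: The limit at finitely many times.** For almost every $c$, the map $f\mapsto f(c)$ is well defined and continuous on $\mathcal F$. To see this, take a countable dense subset of the parameter pairs that represent the same element of $L^2(P)$, and use continuity in $\beta$.

Put $e_f=g-f$. Consider $n^{-1/2}$ times the partial sums, up to $\lfloor nt\rfloor$, of
$$
e_f(C_{1j}),\qquad e_f(C_{1j})^2-\|e_f\|^2,\qquad\varepsilon_{1j}e_f(C_{1j}).
$$
By Assumptions 1 and 2, these classes have square-integrable envelopes and Lipschitz constants. At finitely many times, the sums therefore converge jointly with $W^\delta$ to $(G_t,G'_t,G''_t)$ and $W$. The three fields are Brownian motions with values in the continuous functions on $\mathcal F$. The cross-covariances among $(G,G')$, $G''$ and $W$ vanish, so these three objects are independent.

Take $r=\lfloor nt\rfloor$. Up to a term that does not depend on $f$, the quantity $n^{-1/2}(r'-1)S_1^2(r',f)$ equals
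$$
r'n^{-1/2}(\|e_f\|^2-\rho^2)+G'_t(f)+2\sigma G''_t(f)+o(1).
$$
This holds uniformly in $f$ in an almost sure representation of the weak convergence. Every limit point of $\hat f_{1r}$ therefore lies in $M$ and minimizes $G'_t+2\sigma G''_t$ there.

A continuous Gaussian process on a compact metric space has an almost surely unique minimizer if every increment between distinct points has positive variance (Kim and Pollard, 1990, Lemma 2.6). Here that variance is at least $4\sigma^2t\|f-f'\|^2$. Denote the minimizer by $f_\sigma(t)$, and define
$$
X_\sigma(t)=G_t(f_\sigma(t))/\rho,
$$
with value zero at times when the minimizer is not unique.

This process is independent of $W$, and its law does not depend on $\sigma'$. It satisfies the hypotheses of Proposition 2. Property (a) follows from Brownian scaling, (b) from uniqueness of the minimizer, and (c) from $|X_\sigma(t)|\le\sup_f|G_t(f)|/\rho$.

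System 2 has the unique optimal control $f_0$, so its refitting term vanishes as in Appendix A. By (3), $S_i^2\to\xi_i^2$ for both systems. Thus, jointly with $W^\delta$ at finitely many times,
$$
\frac{\delta r}{\omega^2}(\bar\theta_1-\bar\theta_2)\Rightarrow W_t+\gamma X_\sigma(t),\qquad
\frac a{\omega^2}(S_1^2+S_2^2)\to A. \tag{13}
$$

**Step 3: Passing to the limit in the likelihood bound.** Let $\mathbb D_m$ be the multiples of $2^{-m}$ in $(0,2A+1]$. Let $N_m$ be the first $r=\lfloor nt\rfloor$, with $t\in\mathbb D_m$, at which (1) holds for one of the two systems. Put $N_m=\infty$ if there is none.

For small $\delta$, we have $N\le N_m$. Optional stopping gives $\mathrm E_0\Phi_N\ge\mathrm E_0\Phi_{N_m}$.

The variable $W_t+\gamma X_\sigma(t)$ has a density. By (13), $\mathrm E_0\Phi_{N_m}$ therefore converges to $\mathrm E\exp\{-|W_{t_m}|-t_m/2\}$, where $t_m$ is the first time in $\mathbb D_m$ at which $|W+\gamma X_\sigma|>b_A$. As $m\to\infty$, $t_m$ decreases to $\tau_A(\gamma X_\sigma)$. Bounded convergence and (12) yield
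$$
\liminf_{\delta\to0}\mathrm{err}(\delta)\ge\mathrm E\,J_A(\gamma X_\sigma). \tag{14}
$$

**Step 4: Choosing $\sigma$.** Let $f_\infty(t)$ be the almost surely unique minimizer of $G''_t$ on $M$. For each $t$, $f_\sigma(t)\to f_\infty(t)$ almost surely as $\sigma\to\infty$.

The process $f_\infty$ is independent of $G$. For $f,f'\in M$, we have $\langle e_f,e_{f'}\rangle=\rho^2-\|f-f'\|^2/2$. Dominated convergence therefore gives, for $z\ge1$,
$$
R_\sigma(z):=\mathrm E[X_\sigma(1)X_\sigma(z)]\to R_\infty(z)=1-\frac{\mathrm E\|f_\infty(1)-f_\infty(z)\|^2}{2\rho^2}.
$$

We claim that $R_\infty(z)<1$ for every $z>1$. Otherwise $f_\infty(z)=f_\infty(1)$ almost surely, and independence of increments gives
$$
\mathrm E\min_MG''_z=\mathrm E\,G''_z(f_\infty(1))=\mathrm E\min_MG''_1.
$$
By scaling, the left side equals $\sqrt z\,\mathrm E\min_MG''_1$. Also $\mathrm E\min_MG''_1<0$, since $M$ contains two distinct points. This is a contradiction.

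Since $R_\infty(1)=1$, (11) gives $Q(R_\infty)>a$. By lower semicontinuity, we can fix a finite $\sigma$ and a number $\mu>0$ with $Q(R_\sigma)>a+\mu$.

**Step 5: Choosing $\sigma'$.** Let $\sigma'\to\infty$, so that $\gamma\to0$. Proposition 2 gives, for all sufficiently large $\sigma'$,
$$
\mathrm E\,J_A(\gamma X_\sigma)\ge e^{-a(1+\gamma^2)}+e^{-a}(a+\mu)\gamma^2\ge e^{-a}(1+\mu\gamma^2).
$$
Fix such a $\sigma'$. For $k=2$, we have $e^{-a}=2\alpha$, so (14) gives
$$
\liminf_{\delta\to0}\mathrm{err}(\delta)\ge2\alpha(1+\mu\gamma^2).
$$
For every sufficiently small $\delta$, one of the two error probabilities in (12) is therefore at least $\alpha+c$, where $c=\alpha\mu\gamma^2/2$. The procedure depends on the means only through their difference. This proves the last assertion of Theorem 2, and hence that (iii) implies (i). ∎

## D Proof of Proposition 1

Let $C=(V,I_1,\dots,I_m)$ have independent coordinates, where $V$ is standard normal and each $I_l$ is Bernoulli with mean $1/4$. Put $D=(I_l-1/4)_{l\le m}$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors of $\mathbb R^m$.

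Let $w:[0,1]\to\mathbb R^m$ trace the polygonal path with successive vertices
$$
\mathbf e_1,\quad2\mathbf e_1+2\mathbf e_2,\quad\mathbf e_2,\quad2\mathbf e_2+2\mathbf e_3,\quad\dots,\quad\mathbf e_m.
$$
We make $w$ infinitely differentiable by letting all its derivatives vanish at the corners. The family $f(C,\beta)=V-w(\beta)^{\mathsf T}D$ satisfies Assumptions 1 and 2.

Give system 1 the centered output $U=V$, so that its controlled observations are $\theta_1+w(\beta)^{\mathsf T}D$. Give each other system $U=f(C,0)+\varepsilon$, with independent standard normal noise. Those systems have a unique optimal control and residual variance 1. By Appendix A, their scaled errors $\delta r(\bar\theta_h-\theta_h)$ converge to independent standard Brownian motions $Z_h$.

Consider system 1. With probability tending to one, two things hold for all $r\ge n_0$: the sample covariance matrix of $D$ is close to $3/16$ times the identity, and all sample frequencies of the $I_l$ are below $1/2$.

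On this event, the sample variance increases strictly along every edge leading away from a vertex $\mathbf e_l$. At $\mathbf e_l$, it is an increasing function of the frequency of $I_l$. Algorithm 1 therefore picks a coordinate with the smallest count at time $r'$. At time $r$, that count exceeds the smallest count by at most $L$. Consequently $S_1^2\to3/16$ uniformly in $r\ge n_0$, and
$$
\delta r(\bar\theta_1-\theta_1)\Rightarrow\min_{l\le m}B_l(t),\qquad t=r\delta^2,
$$
uniformly on compact intervals. The $B_l$ are independent Brownian motions with variance $3/16$.

Choose $t_0\in(0,a/8)$ so that, with probability at least $1-\eta/2$, the processes $|B_1|,|Z_2|,\dots,|Z_k|$ all stay below $a/8$ on $[0,t_0]$. This choice does not depend on $m$. Then choose $m$ so large that $\min_lB_l(t_0)<-2a$ with probability at least $1-\eta/2$.

Suppose that both events occur. On $[0,t_0]$, every limiting boundary is farther than $a$ from zero, while no system $h\ge2$ trails another system by more than $3a/8$. So none of them is eliminated by time $t_0$.

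At time $t_0$, system 1 trails system 2 by more than $7a/4$, and their boundary is at most $19a/16$. So system 1 has been eliminated by then. The two events are open and the comparisons have strict margins, so weak convergence gives $\limsup_{\delta\to0}\mathrm{PCS}\le\eta$. ∎
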